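# On Antichains of Subsequences and Higher-Order Fibonacci Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In array-based DNA synthesis, every strand is a subsequence of a master lineup. A set of strands detects any number of deletions exactly when it is an antichain in the subsequence order. The strands of one length form an antichain, and we ask whether mixing lengths can give a larger one. For the lineup that cycles through $q\ge2$ letters, we prove that it cannot once the lineup is long enough in terms of $q$. The same holds for the strands that need the entire lineup. For $q=2$, this proves for all sufficiently long paths Falgas-Ravry's conjecture that the independent sets of a path have the Sperner property. In contrast, we give lineups on three letters for which mixing lengths gains a constant factor.

## I. Introduction

A DNA synthesizer offers the letters of a *master lineup* $M=M_1\cdots M_t$ one at a time, and each strand accepts some of them. The strands it can produce form the set $[M]$ of subsequences $x\preccurlyeq M$. Wang and Chin [1] count them for the *cyclic lineup* $\overline{a_1\cdots a_q}^{\,t}$, which repeats the alphabet until it has $t$ letters. Let $\tau(x)$ be the time this lineup needs to produce $x$. The number of strands with $\tau(x)=t$ is the higher-order Fibonacci number $F_q(t)$, and so $|[M]|=F_q(0)+\dots+F_q(t)$.

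That count assumes error-free synthesis. If letters can go missing, a damaged codeword may equal another codeword. This is ruled out exactly when the codebook is an *antichain*, meaning that no member is a subsequence of another. The obvious antichains are the *levels*, which collect all strands of one length. A family is *Sperner* if none of its antichains is larger than its largest level.

The levels are well understood. Hirschberg and Régnier [2] and Lenz et al. [3] counted them for cyclic and periodic lineups. Chase [4] proved that their sizes are log-concave for every $M$. Burosch et al. [5] studied the cyclic lineup's subsequences as a poset. The Sperner question is a natural sequel to these works and may have been raised before, but we know of no answer to it.

Two results on antichains come closest. Erdős, Sziklai, and Torney [6] proved the normalized matching property, which implies the Sperner property, for the set of *all* words of bounded length. That property can fail in $[M]$: for $M=\mathsf{AACAA}$, the strand $\mathsf{AAAA}$ is a third of its level but covers only a quarter of the level below. Falgas-Ravry [7] studied the independent sets of a path, which correspond to $\tau^{-1}(t)$ for $q=2$. He showed that antichains exceed the largest level by at most a constant factor, and conjectured that the factor is $1$.

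### A. Problem statements

**Question 1.** How many strands can be chosen from $[M]$ so that every deletion error is detected?

We approach this through five smaller questions. The last four concern the cyclic lineup.

**Question 2.** Is $[M]$ Sperner for every $M$?

**Question 3.** Can single-letter insertions be weighted so that the net outflow of a strand depends almost only on its length?

**Question 4.** Which consecutive levels can be matched using these weights alone?

**Question 5.** How well connected are the remaining pairs of levels?

**Question 6.** Is the set of subsequences of the cyclic lineup Sperner?

Each section answers the question with the same number. The answer to Question 2 is no (Theorem 7). The answer to Question 6 is yes for every $q\ge2$ and all $t\ge t_0(q)$ (Theorem 15).

## II. Answering Question 2

We look for a weighted length that varies less than the ordinary length does. This method is standard in Sperner theory [8], and Canfield and Harper [9] used it for the partition lattice. Our task is to find a lineup to which it applies.

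We use two published facts.

- The level sizes of $[M]$ are log-concave [4].
- A sequence of log-concave distributions on integer intervals that is asymptotically normal, with scale tending to infinity, obeys the local limit theorem [10].

**Theorem 7.** For every sufficiently large $n$ there is a $\delta>0$ with the following property. For all large $N$, the subsequences of $M=((\mathsf{AC})^n\mathsf G)^N$ contain an antichain at least $1+\delta$ times as large as every level.

*Proof.* Give each letter weight $y$, and give each $\mathsf G$ an extra factor $w$. Track four totals: the weights of the subsequences ending in $\mathsf A$, $\mathsf C$, and $\mathsf G$, and the weight of the empty one. Appending a letter to the lineup replaces that letter's total by its weight times the sum of all four. Let $T$ be the matrix that appends $\mathsf{AC}$, and let $U$ append $\mathsf G$.

The eigenvalues of $T$ are $1$, $1$, and the squares of the roots of $\lambda^2=y(\lambda+1)$. Let $\lambda$ be the larger root. Uniformly for complex $y$ near $1$, we have $\lambda^{-2n}T^n\to\xi\zeta$. Here the column $\xi$ is supported on $\mathsf A,\mathsf C$ and has sum $1$, and the row $\zeta$ satisfies $\zeta\xi=1$.

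The $\mathsf G$-total and the empty total play the same role in $T$, so $\zeta$ has the same entry $h$ at both. The subsequences of $\overline{\mathsf{AC}}^{\,m}$ have generating function $1/((1-z)(1-yz-yz^2))$, where $z$ marks $m$. Its dominant pole gives
$$yh=\frac{\lambda^3}{(\lambda-1)(\lambda+2)}.$$

The only nonzero eigenvalue of $U\xi\zeta$ is $\zeta U\xi=1+wyh$. So for large $n$, the matrix $UT^n$ has a simple dominant eigenvalue $\Lambda(y,w)$, analytic near $(1,1)$. As $n\to\infty$,
$$\log\Lambda-2n\log\lambda\longrightarrow\log(1+wyh),$$
together with all derivatives. Now
$$\frac{d\log(yh)}{d\lambda}=\frac{\lambda^2+2\lambda-6}{\lambda(\lambda-1)(\lambda+2)}.$$
At $y=1$, $\lambda$ is the golden ratio and the numerator is $3\lambda-5<0$. Also, $\lambda$ increases with $y$. Hence, for large $n$, the Hessian $H$ of $\log\Lambda$ in the variables $(\log y,\log w)$ has $H_{12}<0$ at the origin. Fix such an $n$.

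The total weight of $[M]$ is asymptotic to a nonvanishing analytic function times $\Lambda^N$. Let $x$ be uniform in $[M]$, and let $|x|_{\mathsf G}$ count its $\mathsf G$'s. By the continuity theorem, $(|x|,|x|_{\mathsf G})$ is asymptotically normal with covariance $NH$. In particular $H$ is positive semidefinite, so $H_{11}>0$. For a small $\gamma>0$,
$$0<H_\gamma:=H_{11}+2\gamma H_{12}+\gamma^2H_{22}<H_{11}.$$

Deleting a letter lowers $|x|+\gamma|x|_{\mathsf G}$ by at least $1$. So the strands on which this quantity lies in $[m,m+1)$ form an antichain. By pigeonholing near the mean, one of these antichains has density at least $(1-o(1))/\sqrt{2\pi NH_\gamma}$. By the two facts above, the largest level has density $(1+o(1))/\sqrt{2\pi NH_{11}}$. ∎

## III. Answering Question 3

From now on, $q\ge2$ is fixed and $t$ is large. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $q$ unless a subscript says otherwise. Write
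$$\mathcal S=[\overline{a_1\cdots a_q}^{\,t}],\qquad \mathcal T=\tau^{-1}(t)\subseteq\mathcal S.$$

### A. Strands as binary strings

Let a strand $x$ accept each of its letters as early as possible, at times $s_1<\dots<s_k$, and put $s_0=0$. Its *gaps* $g_i=s_i-s_{i-1}$ lie in $\{1,\dots,q\}$. Every gap sequence with sum at most $t$ comes from exactly one strand.

We identify $x$ with the binary string that has ones at $s_0,\dots,s_k$ and zeros elsewhere. Its length is still $|x|=k$. Its *slack* is $e(x)=t-\tau(x)$.

An *edge* $x\to y$ joins two strands that differ by turning one zero into a one. It implies $x\preccurlyeq y$. The edge is a *split* if the new one lies before $\tau(x)$, and an *extension* otherwise. All edges within $\mathcal T$ are splits.

**Definition 8.** Functions $h_0,\dots,h_t$ on $\mathcal S$ form a *local family* if $|h_s|\le C$, and $|h_s(x)-h_s(x')|\le C2^{-cr}$ whenever $x$ and $x'$ agree within distance $r$ of $s$. Their sum is a *local sum*. A sum of $t+1$ terms bounded by $C$ has *range $r$* if term $s$ depends only on the bits within distance $r$ of $s$.

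Products of local families are local. A local sum $H$ has three further properties.

- It changes by $O(1)$ along an edge.
- Its change under the split at $s$, taken to be zero if there is no such split, is a local family. To see this, treat separately the terms within and beyond distance $r/2$ of $s$.
- For every $\varepsilon>0$, it is within $\varepsilon t$ of a sum whose range is $O_\varepsilon(1)$.

### B. Two auxiliary sequences

Let $\phi\in(1,2)$ be the growth rate of $F_q$, so that $\phi=2-\phi^{-q}$. The numbers $p_g=\phi^{-g}$, for $1\le g\le q$, form a probability distribution. Call its mean $1/\alpha$ and its variance $\sigma^2$. The $p_g$ decrease strictly, and $p_g/(p_g+\dots+p_q)\ge p_1>1/2$. Therefore
$$\max\Bigl(\frac12,\frac2{q+1}\Bigr)<\alpha<1. \tag{1}$$
We will use the factorization
$$(z-1)(z^q-z^{q-1}-\dots-1)=(z-\phi)\Bigl(z^q-\sum_{g=1}^qp_gz^{g-1}\Bigr). \tag{2}$$

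Set $\psi_{-1}=0$ and $\psi_n(q+1)=0$. For $n\ge0$ and $1\le g\le q$, define
$$\psi_n(g)=\alpha g-1+\psi_{n-1}(1)+\psi_{n-1}(g+1). \tag{3}$$

**Lemma 9.** The vectors $\psi_n$ converge exponentially fast. Moreover, $c\le\psi_n(g)\le C$ for $n\ge0$ and $2\le g\le q$.

*Proof.* The linear part of (3) is a companion matrix of $z^q-z^{q-1}-\dots-1$. It multiplies $\sum_gp_g\psi(g)$ by $\phi$, and this sum vanishes for $\psi_0$. So the differences $\psi_n-\psi_{n-1}$ have no component along the eigenvalue $\phi$. By (2),
$$\psi_{n+q}=\sum_{g=1}^qp_g\psi_{n+g-1}\qquad(n\ge-1).$$
This is an average with positive weights. It gives exponential convergence, and it reduces the bounds to positivity for $0\le n\le q-2$.

In that range we prove positivity by induction, together with $\psi_n(1)\ge-(n+1)/2$. The latter follows from (3), since $\alpha>1/2$ and $\psi_{n-1}(2)\ge0$. For $g\ge2$, put $I=\min(n,q-g)$ and unroll (3):
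$$\psi_n(g)=\sum_{i=0}^I\bigl(\alpha(g+i)-1+\psi_{n-1-i}(1)\bigr)>\frac{(I+1)(g-2-n+I)}2\ge0.\qquad∎$$

Put $\beta=\alpha/(\phi-1)$. Set $\omega_e=0$ for $e<0$, and define the other values by
$$\omega_{e-1}+\dots+\omega_{e-q}-\omega_e=\alpha e-\beta\qquad(e\ge0). \tag{4}$$

**Lemma 10.** For $e\ge0$, we have $c\le\omega_e-\omega_{e-1}\le C$. Hence $\omega_e\asymp e+1$.

*Proof.* By (4) and (2), the increments have generating function
$$\frac{\beta(1-\phi z)}{(1-z)(1-z-\dots-z^q)}=\frac{\beta}{1-\sum_gp_gz^{q+1-g}}.$$
The first $q$ coefficients are positive. Each later one is an average of the preceding $q$. ∎

### C. The weights

**Proposition 11.** The splits can be given weights $K(x,y)\in[c,C]$ that form a local family, indexed by the position of the split, with the following property. Let $R_0(x)$ and $D_0(x)$ be the total weights of the splits leaving and entering $x$. Then
$$R_0(x)-D_0(x)=\alpha\tau(x)-|x|+E(x)/t, \tag{5}$$
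where $E$ is a local sum plus $O(e(x))$.

*Proof.* A *left split* replaces a gap $g$ by the gaps $1,g-1$. Give it the preliminary weight $\psi_n(g)$, where $n$ is the number of consecutive unit gaps just before that gap.

For a strand $x$, let $n_i$ count the consecutive unit gaps ending at $s_i$. Put $v_i=\psi_{n_i-1}(1)$, so $v_0=0$. For $0\le i<k$, take the weight leaving $x$ at position $s_i+1$ and subtract the weight entering at position $s_i$. By (3), the result is
$$\mathbf 1[g_{i+1}\ge2]\,\psi_{n_i}(g_{i+1})-\psi_{n_i-1}(g_{i+1}+1)=\alpha g_{i+1}-1+v_i-v_{i+1}.$$

Now multiply the weight of a left split at position $s$ by $1-s/t$. Summation by parts shows that the net outflow of $x$ through left splits is
$$\sum_{i<k}\Bigl(1-\frac{s_i}t\Bigr)(\alpha g_{i+1}-1)+\frac{(\text{a local sum})-e(x)v_k}{t}.$$

Treat *right splits*, which replace $g$ by $g-1,1$, in mirror image, with multiplier $s/t$. Both boundary terms vanish, and the net outflow is
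$$\sum_{i<k}\frac{s_{i+1}}t(\alpha g_{i+1}-1)+\frac{\text{a local sum}}t.$$
Adding the two weightings gives (5). The weights are local by Lemma 9.

It remains to bound all split weights below. Take a split $x\to y$ at a position $s\le t/2$. Let $x^*$ be $x$ with the affected gap filled by ones. Both $x$ and $y$ reach $x^*$ through left splits, by filling zeros from left to right. Add a constant $\eta$ to the edge $x\to y$ and along the path from $y$. Subtract $\eta$ along the path from $x$. Do this for every such split, and use the mirror image when $s>t/2$.

These changes preserve net outflows and locality, and they affect each edge $O(1)$ times. We subtract only from edges whose weight was already bounded below. So a small $\eta>0$ works. ∎

Give an extension $x\to y$ the weight $K(x,y)=\omega_{e(y)}$. In either family, $\mathcal S$ or $\mathcal T$, let $R(x)$ and $D(x)$ be the total weights leaving and entering $x$. By (4) and (5), every nonempty strand satisfies
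$$R(x)-D(x)=\mu-|x|+E(x)/t, \tag{6}$$
where $\mu=\alpha t-\beta$ for $\mathcal S$ and $\mu=\alpha t$ for $\mathcal T$.

## IV. Answering Question 4

Let $L_k$ be level $k$ of the family under consideration. By locality and Lemma 10, $R$ changes by $O(1)$ along an edge. Since $E=O(t)$, equation (6) gives
$$D(y)-R(x)=|y|-\alpha t+O(1)\qquad\text{for every edge }x\to y. \tag{7}$$

**Proposition 12.** There is a constant $C_0$ such that $L_k$ can be matched along edges into $L_{k+1}$ when $k<\alpha t-C_0$. Likewise, $L_{k+1}$ can be matched into $L_k$ when $k>\alpha t+C_0$.

*Proof.* In the first case, (7) gives $D(y)\le R(x)$ on every edge. Every $x\in L_k$ has an outgoing edge. Let $x$ send $K(x,y)/R(x)$ to each upper neighbor $y$. Then each $x$ sends $1$ and each $y$ receives at most $1$, so Hall's condition holds.

In the second case, $D(y)>0$ by (6), and $D(y)\ge R(x)$ by (7). Let each $y$ send $K(x,y)/D(y)$ downward instead. ∎

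Call $k$ *central* if $|k-\alpha t|\le C_0$. For central $k$, every $x\in L_k$ and $y\in L_{k+1}$ satisfy
$$R(x)\asymp t,\qquad D(y)\asymp t,\qquad D_0(y)\asymp t. \tag{8}$$
The upper bounds are immediate. Each of the $t-k$ zeros of $x$ either admits a split or belongs to the slack, so Lemma 10 gives $R(x)\ge c(t-k)$. In $y$, at most $2t/(q+1)$ pairs of adjacent gaps have a sum exceeding $q$. By (1), at least $ct$ pairs remain, and each gives a split entering $y$.

## V. Answering Question 5

Throughout this section, $k$ is central. An edge is *cut* by a set $S$ if exactly one of its ends lies in $S$. Only edges between levels $k$ and $k+1$ are counted.

### A. Random strands

Draw independent gaps with law $(p_g)$ and keep the ones up to time $t$. For a sum $V$ of range $r$, let $\bar V$ be its mean on this random strand. The distance to the latest one is a finite, irreducible, aperiodic Markov chain. So $V$ has variance $O_r(t)$, and each position carries a one with probability at least $c$.

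Fix an integer $\tau$ with $t-\log t\le\tau\le t$. Let $X$ and $X'$ be the strands with synthesis time $\tau$ and lengths $k$ and $k+1$. Each gap sequence with sum $\tau$ has probability $\phi^{-\tau}$. The local limit theorem gives
$$|X|=\phi^\tau\Pr(g_1+\dots+g_k=\tau)\asymp\phi^\tau/\sqrt t, \tag{9}$$
and the same estimate holds for lengths $k+O(1)$.

Conditioning on the event in (9) gives a uniform member of $X$, apart from at most $\log t$ final bits. It multiplies probabilities by $O(\sqrt t)$. By Chebyshev's inequality, for fixed $r$ and $\varepsilon>0$,
$$\#\{x\in X:|V(x)-\bar V|>\varepsilon t\}=o(|X|). \tag{10}$$

### B. The intuition

We will walk from a strand $x$ to a strand $y$ and show that no edge carries much traffic. As in Jerrum and Sinclair [11], a walk through $z$ is identified by the complementary string $x+y-z$. As in Morris and Sinclair [12], pieces are exchanged in a random order that keeps the walk balanced. A supply of freely adjustable bits holds the length at $k$ or $k+1$.

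If $x$ has an unusual value of $V$, then the complementary string soon has one too. Such strings are rare, which gives a stronger bound for these $x$.

### C. The formal proof

**Lemma 13.** Let $S\subseteq X\cup X'$ contain at most half of $X$, and let it cut $b$ splits.

(a) We have $|S\cap X|\le Cb$.

(b) Fix $r$ and $\varepsilon>0$, and let $V$ have range $r$. At most $o(1)\,b$ strands $x\in S\cap X$ satisfy $|V(x)-\bar V|>\varepsilon t$. The $o(1)$ is uniform in $S$, $V$, $k$, and $\tau$.

*Proof.*

*Step 1: nice pairs.* For $x,y\in X$, the common ones divide $[0,\tau]$ into open intervals. An interval is *short* if it has fewer than $q$ positions, and *long* otherwise. A *coin* is a position in a short interval where $x$ and $y$ differ. Coins can be set arbitrarily without creating $q$ consecutive zeros.

Let $J$ be the set of coins. Let $j_x$ and $j_y$ count the coins at which $x$ and $y$, respectively, have a one. Let $\ell_1,\ell_2,\dots$ be the sizes of the long intervals. Call $(x,y)$ *nice* if
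$$j_x,j_y\ge ct\qquad\text{and}\qquad\sum_i\ell_i^2\le Ct.$$
We claim that, for suitable constants, every $x$ forms a nice pair with all but $o(|X|)$ strands $y$.

Draw $y$ first with independent gaps. The strand $x$ has at least $ct$ gaps of size at least $2$. If $y$ is all ones across such a gap, endpoints included, it gains a coin. As in the proof of (8), $x$ also has at least $ct$ indices $i$ with $g_i+g_{i+1}\le q$. If $y$ jumps directly from $s_{i-1}$ to $s_{i+1}$, then $x$ gains a coin. Each of these events has probability at least $c$, and their counts are sums of bounded range. So the first condition fails with probability $O(1/t)$.

From any of its ones before $\tau$, the strand $y$ jumps to the next one of $x$ with probability at least $p_q$. The interval sizes are therefore dominated by independent variables with a fixed geometric tail. Chebyshev's inequality shows that the second condition also fails with probability $O(1/t)$. Conditioning as in (9) proves the claim.

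*Step 2: the walk.* Fix a nice pair. Give each long interval and each coin an independent uniform *clock* in $[0,1]$. Place the coins on a circle: first those of $x$ by increasing clock, then those of $y$ by increasing clock. During the walk, the coins set to one form an arc, which starts as the coins of $x$. Let $\theta$ run from $0$ to $1$.

- When $\theta$ reaches the clock of a long interval with endpoints $s'<s''$, rewrite it in *stages* $s=s',\dots,s''-1$. Stage $s$ sets bit $s+1$ to one and then sets bit $s$ to $y_s$. Whenever a bit changes, shorten or lengthen the arc at its front to keep the strand's length at $k$.
- When $\theta=i/t$, slide the arc by at most one step, so that it starts after the first $\lfloor ij_x/t\rfloor$ coins.

Each move turns one bit on and one bit off. Performing these in that order traverses two splits through $X'$. Every string visited is a strand, because a one separates the rewritten part of an interval from the rest. Provided the arc never runs out of room, the walk ends at $y$.

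*Step 3: safe clocks.* Put $\Delta=|j_x-j_y|/2$. Define $\kappa>0$ by $\kappa(\kappa+\Delta)=At$, where $A$ is a large constant. Call the clocks *safe* if the required arc length $j$ always satisfies
$$\bigl|j-|J|/2\bigr|\le\Delta+2\kappa.$$
We show that this has probability at least $1/2$.

Let interval $i$ have clock $u_i$ and change the arc length by $\delta_i$, so $|\delta_i|\le\ell_i$. Between rewrites, the arc length is
$$(1-\theta)j_x+\theta j_y+Z(\theta),\qquad Z(\theta)=\sum_i\delta_i(\mathbf 1[u_i\le\theta]-\theta).$$
It suffices that $|Z(\theta)|$, and $\ell_i$ when $\theta=u_i$, never exceed $\kappa+\Delta\min(\theta,1-\theta)$.

The process $Z(\theta)/(1-\theta)$ is a martingale. For $h\le1/2$, Doob's inequality gives
$$\mathbb E\sup_{\theta\le h}Z(\theta)^2+\mathbb E\sum_{u_i\le h}\ell_i^2\le Cht.$$
A failure in $[h/2,h]$ thus has probability at most $Cht/(\kappa+\Delta h/2)^2$. Sum over dyadic $h$, and use symmetry for $\theta\ge1/2$. The total is at most
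$$Ct\int_0^1\frac{d\theta}{(\kappa+\Delta\theta)^2}=\frac CA\le\frac12.$$

Since $\kappa=O(\sqrt t)$, safe clocks keep both $j$ and $|J|-j$ of order $t$. In this range, consecutive values of $\log\binom{|J|}j$ differ by $O((|j-|J|/2|+1)/t)$. The definition of $\kappa$ now gives
$$\binom{|J|}{j_x}\Big/\binom{|J|}{j}\le C. \tag{11}$$

*Step 4: traffic.* The *mass* of an event is the sum, over nice pairs, of the probability that the clocks are safe and the event occurs. There are two kinds of *moment*:

- a fixed value of $\theta$, just before or after any slide there;
- the instant just before or after one of the two operations of a given stage $s$.

Fix a moment and a strand $z\in X$. We claim that being at $z$ at this moment has mass $O(|X|)$.

For the first kind of moment, put $w=z$. For the second, obtain $w$ from $z$ by resetting bits $s,s+1$ to $y_s,x_{s+1}$. Let $w'=x+y-w$, coordinate by coordinate. There are $O(1)$ choices for $w$. For the first kind, $w'\in X$. For the second, turning on bit $s$ makes $w'$ a strand with time $\tau$ and length $k+O(1)$. By (9), there are $O(|X|)$ choices for $w'$.

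It remains to show that each $(w,w')$ has mass $O(1)$. The sum $w+w'$ determines the intervals and the coins. Condition on the clocks of the long intervals. We then know which parts have been rewritten, so $x$ and $y$ are determined outside $J$. These data decide niceness and safety, and they have $\binom{|J|}{j_x}$ completions. Averaged over the completions, the order of the coins is uniform. So the arc equals the required set with probability $1/\binom{|J|}j$, and (11) proves the claim.

The same symmetry shows that a coin about to be turned on, or just turned off, is uniform among the at least $ct$ coins that are zero in $z$.

Now stop the walks at $\theta=\theta_0$, and fix a split with lower end $z$. A stage occurs only if its interval has clock at most $\theta_0$. So the bound for stage moments improves to $O(\theta_0|X|)$. Only $O(1)$ such moments can use our split to rewrite an interval. All $O(t)$ of them, and the $O(\theta_0t)$ slide moments, can use it to flip a coin, each with conditional probability $O(1/t)$. Hence
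$$\text{the walks using a given split by time }\theta_0\text{ have mass }O(\theta_0|X|). \tag{12}$$

*Step 5: proof of (a).* Each $x\in S\cap X$ has at least $|X|/3$ nice partners outside $S$. Every safe walk to such a partner crosses a cut edge. Taking $\theta_0=1$ in (12) gives $|S\cap X|\,|X|/6\le Cb|X|$.

*Step 6: proof of (b).* Let $W$ be the set of strands to be counted, and fix a small $\theta_0>0$. Take a nice pair $(x,y)$ with $x\in W$. Form $y^\theta$ from $y$ by copying $x$ onto each long interval and coin whose clock is at most $\theta$.

The function $P(\theta)=\mathbb EV(y^\theta)$ is a polynomial of degree at most $d=2r+1$, and $P(1)=V(x)$. By Lagrange interpolation, some $\theta\in\{0,\theta_0/d,\dots,\theta_0\}$ satisfies
$$|P(\theta)-\bar V|\ge\varepsilon't,$$
where $\varepsilon'>0$ depends only on $\varepsilon,r,\theta_0$. Stop this pair's walk at that $\theta$, and call its position $z$.

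The Efron–Stein inequality and niceness give $\operatorname{Var}V(y^\theta)=O_r(t)$. Up to $O(|Z(\theta)|+1)$ exceptions, the arc has lost the first $\theta j_x$ coins of $x$ and gained the first $\theta j_y$ coins of $y$. The numbers of these coins with clock at most $\theta$ are binomial with the same means. So, outside an event of probability $o(1)$, the strings $x+y-z$ and $y^\theta$ differ in $o(t)$ positions, and $x+y-z$ belongs to
$$Y=\{z'\in X:|V(z')-\bar V|>\varepsilon't/2\}.$$
By (10), $|Y|=o(|X|)$.

The safe walks with this property have mass at least $|W||X|/3$. Each either crosses a cut edge or stops inside $S$. At each of the $d+1$ stopping values, every pair $(z,x+y-z)$ has mass $O(1)$ by Step 4. Together with (12), this gives
$$|W||X|/3\le C\theta_0b|X|+C(d+1)|S\cap X||Y|.$$
By (a), $|W|\le(C\theta_0+o(1))b$. Since $\theta_0$ was arbitrary, (b) follows. ∎

### D. Strands with slack

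Lemma 13 treats one synthesis time. Extensions connect the different times.

**Lemma 14.** In $\mathcal S$, let $S\subseteq L_k\cup L_{k+1}$ cut edges of total weight $\partial$. Let $m_e$ count the strands in $S\cap L_k$ with slack $e$. Then
$$\sum_e(e+1)m_e\le C(m_0+\partial).$$

*Proof.* Define $m'_e$ in the same way for $L_{k+1}$. Let $\partial_e$ be the weight of the cut edges whose upper end has slack $e$.

Strands with slack $e+1$ or $e+2$ extend to distinct strands with slack $e$, along edges of weight $\omega_e$. So
$$m_{e+1}+m_{e+2}\le m'_e+C\partial_e/(e+1).$$

Next, let each $y\in S\cap L_{k+1}$ send $K(x,y)/D_0(y)$ down each split entering it. By (5), $R_0(x)\le D_0(y)+C$ on these splits. By (8), each $x$ receives at most $1+C/t\le1.1$. Thus $m'_e\le1.1m_e+C\partial_e/t$, and
$$m_{e+1}+m_{e+2}\le1.1m_e+C\partial_e/(e+1).$$
Multiply by $e+4$ and sum over $e\ge0$ to get
$$\sum_{e\ge2}(0.9e+0.6)m_e\le4.4m_0+1.5m_1+C\partial.$$
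The case $e=0$ bounds $m_1$. ∎

## VI. Answering Question 6

**Theorem 15.** For every $q\ge2$ there is a $t_0(q)$ such that $\mathcal S$ and $\mathcal T$ are both Sperner for all $t\ge t_0(q)$. More precisely, each can be partitioned into chains of edges that all meet one largest level.

*Proof.* Work in either family, and let $k$ be central. For $x\in L_k$, put
$$\rho(x)=\sum_y\frac{K(x,y)}{D(y)}.$$
The mean of $\rho$ is $\bar\rho=|L_{k+1}|/|L_k|$. If $\rho$ were constant, these weights would match the two levels. We show that its variation is outweighed by the edges of any cut.

*The function $\rho$ is nearly constant.* Let
$$Q(x)=\sum_yK(x,y)\bigl(D(y)-D(x)\bigr).$$
By Section III, each of $R$, $Q$, and $E$ is a local sum plus $O(e(x))$. Expand $1/D(y)$ about $1/R(x)$. Equations (6)–(8) give
$$t(\rho(x)-1)=\frac{\mu-k+E(x)/t}{R(x)/t}-\frac{Q(x)/t}{(R(x)/t)^2}+O(1/t). \tag{13}$$
In particular, $|\rho(x)-\bar\rho|\le C/t$ for every $x$.

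Fix a small $\varepsilon>0$. Approximate the three local sums within $\varepsilon t$ by sums $V^1,V^2,V^3$ of bounded range. Call $x$ *typical* if $e(x)\le\log t$ and $|V^i(x)-\bar V^i|\le\varepsilon t$ for each $i$.

All but $o(|L_k|)$ strands are typical. This follows from (10) and, for $\mathcal S$, from Lemma 14 applied to the two whole levels. Since $R/t$ is bounded below, (13) yields
$$|\rho(x)-\bar\rho|\le C\varepsilon/t\qquad\text{for typical }x. \tag{14}$$

*The central levels can be matched.* Take $B\subseteq L_{k+1}$, and let $A\subseteq L_k$ be its set of neighbors. Let $\partial$ be the weight of the edges cut by $A\cup B$. All of these join $A$ to $L_{k+1}\setminus B$, so (8) gives
$$|B|\le\sum_{x\in A}\rho(x)-c\,\partial/t. \tag{15}$$

Let $S$ be either $A\cup B$ or its complement in the two levels, chosen to contain at most half of the slack-zero strands of $L_k$. Lemmas 13(a) and 14 give $|S\cap L_k|\le C\partial$. They also show that at most $C\partial/\log t$ of these strands have slack above $\log t$. For $\mathcal T$, only Lemma 13 is needed.

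Now consider one slack $e\le\log t$. If $S$ contains at most half of the strands of $L_k$ with this slack, Lemma 13(b) bounds its atypical members by $o(1)$ times the number of splits cut at this slack. Otherwise, (10) shows that only an $o(1)$ fraction of its members with this slack are atypical. Summing over $e$, the set $S\cap L_k$ has at most $o(1)\,\partial$ atypical members.

Since $\rho-\bar\rho$ sums to zero over $L_k$, inequality (14) gives
$$\Bigl|\sum_{x\in A}(\rho(x)-\bar\rho)\Bigr|\le\sum_{x\in S\cap L_k}|\rho(x)-\bar\rho|\le(C\varepsilon+o(1))\,\partial/t.$$
Choose $\varepsilon$ small and then $t$ large. Now (15) gives $|B|\le\bar\rho|A|$, that is,
$$\frac{|B|}{|L_{k+1}|}\le\frac{|A|}{|L_k|}.$$
Taking complements gives the corresponding inequality for upper neighborhoods. By Hall's theorem, the smaller level can be matched into the larger one.

*The matchings form chains.* Average (13) over $L_k$. The numbers $\bar V^i$ do not depend on $k$. So raising $k$ by one within the central range lowers $t(\bar\rho-1)$ by at least $c-C\varepsilon>0$. Together with Proposition 12, this shows that the level sizes are unimodal.

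Every level can therefore be matched into its neighbor in the direction of a fixed largest level. The union of these matchings is the required partition into chains. An antichain meets each chain at most once. ∎

**Corollary 16.** For fixed $q\ge2$ and $t\ge t_0(q)$, some largest deletion-detecting codebook for the cyclic lineup consists of all strands of one length $k=\alpha t+O(1)$. Its size is
$$(1+o(1))\,\frac{\phi^{t+1}}{(\phi-1)\sqrt{2\pi\alpha\sigma^2t}}.$$

*Proof.* Proposition 12 locates a largest level. Its size is $\sum_{\tau\le t}\phi^\tau\Pr(g_1+\dots+g_k=\tau)$. Apply the local limit theorem. ∎

**Corollary 17.** For every sufficiently long path, the independent sets ordered by inclusion are Sperner.

*Proof.* Take $q=2$. The zero sets in $\{1,\dots,t-1\}$ of the members of $\mathcal T$ are exactly the independent sets of a path. A split removes one vertex, so the chains of Theorem 15 are chains under inclusion. ∎

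## VII. Conclusion

For a sufficiently long cyclic lineup, Question 1 has an exact answer: the best single length is optimal. Detecting all deletions then costs $\tfrac12\log_2t+O(1)$ bits per strand, compared with the error-free count in [1]. For general lineups on three or more letters, a single length need not be optimal, even asymptotically.

For Question 2, we found a letter whose count is negatively correlated with the length of the strand. For Questions 3 and 4, removing the dominant root from the Fibonacci recurrence left an averaging recurrence. This produced positive weights that match all but boundedly many levels. For Questions 5 and 6, an expansion estimate absorbed the remaining error in those weights.

We have not computed $t_0(q)$, and the proof does not cover shorter cyclic lineups. It also leaves open whether $[M]$ is Sperner for every lineup on two letters.
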